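# Strategic Classification with Unrestricted Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When users modify their features to obtain positive predictions, many decision boundaries become impossible to implement. We determine how much expressivity remains, and show that the loss makes the class of *all* classifiers learnable. For every norm cost on $\mathbb R^d$, one quantity governs the answer: the volume $v(\varepsilon)$ of the smallest cap of relative depth $\varepsilon$ in the set of affordable modifications. On a bounded domain, the effective class has entropy $\Theta(\varepsilon/v(\varepsilon))$, with constants depending only on $d$. Under a bounded feature density, learning the optimal strategic classifier takes $\Theta(1/v(\varepsilon))$ samples in the realizable case. For $d\ge4$ the same number suffices for arbitrary labels, and unregularized empirical risk minimization attains it. We also give tight distribution-free bounds under a margin. Finally, realizable learning takes linear time, whereas agnostic learning is NP-hard already for Euclidean costs in three dimensions.

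## 1 Introduction

A classifier that allocates loans or admissions gives rejected users a reason to change their features. Strategic classification asks how to learn under such responses. Its original benchmark is the best accuracy attainable by any classifier [12]. For norm costs, however, most guarantees compare only to a fixed parametric class.

Trachtenberg and Rosenfeld [21] studied what happens beyond linear classes. They showed that strategic behavior rules out many effective decision boundaries, so that universal approximators stop being universal. They also suggested that this might prevent overfitting. Their conjecture that strategic behavior always preserves distribution-free learnability has since been refuted [10]. This leaves two basic questions. How large is the set of effective classifiers? How much data is needed to find the best one?

We answer these questions for every norm cost, and more generally whenever the affordable modifications form a convex body $K$. Accepting a single point admits a whole translate of $-K$. A designer who wants to add a small detail to an effective boundary can therefore let a cap of this body protrude from the rest of the positive region. Our main theorem says that this construction, using the smallest cap, accounts for the entire entropy of the effective class up to a constant factor. No smoothness is required of the cost or of the classifiers.

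Without strategic behavior, no finite sample suffices to compete with all classifiers, even for uniform features. With it, every empirical risk minimizer over every model class generalizes, provided that the features have a bounded density. For $\ell_p$ costs with budget $\alpha\le1$, and fixed $d\ge4$ and density bound, the optimal sample sizes are:

| Cost | Samples for excess error $\varepsilon$, realizable or agnostic |
|---|---|
| $\ell_p$, $2\le p<\infty$ | $\Theta(\alpha^{-d}\varepsilon^{-(d+1)/2})$ |
| $\ell_p$, $1<p<2$ | $\Theta(\alpha^{-d}\varepsilon^{-1-(d-1)/p})$ |
| $\ell_1$ and $\ell_\infty$ | $\Theta(\alpha^{-d}\varepsilon^{-d})$ |

The argument moves from points to classifiers to classes. Each user has a large volume of nearly optimal routes to acceptance. These routes must overlap, so a few waypoints summarize any classifier. Finally, each waypoint can be specified with a constant number of bits on average.

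## 2 Related work

Bounds on the strategic VC dimension are known for linear classes [20], finite manipulation graphs [6], and piecewise-linear classes [21]. Filmus et al. [10] prove learnability for classes definable with finitely many parameters in the real exponential field. They also give a class of VC dimension one whose strategic VC dimension is infinite. None of these upper bounds covers the unrestricted class. Closer in aim are Hardt et al. [12], who compete with all classifiers for separable costs, treat metrics through nets, and prove hardness for general metrics. Zhang and Conitzer [24] show that incentive compatibility can by itself imply generalization. In our setting a net of the feature space gives an agnostic bound of order $\varepsilon^{-(d+2)}$, which is not optimal for any norm.

Our entropy theorem is in the tradition of Dudley [9] and Bronshtein [4] for convex sets. The Euclidean upper exponent can also be obtained from their results by semiconvexity. Related bounds are known for smooth and Hölder transport costs [15], and for Hamilton–Jacobi equations under uniform convexity conditions [3]. Sets satisfying rolling-ball conditions are studied in set estimation [7]. Our contribution is a two-sided formula that is uniform over all convex bodies and has no logarithmic loss. Its proof draws on Macbeath regions [2], Kneser's inequality [16], and the idea of describing a sample by its index in a shared random sequence [13]. The passage from entropy to classification rates follows standard lines [18], and our margin resembles tolerance in adversarial learning [1].

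## 3 Preliminaries

Fix $d\ge2$. Examples $(x,y)$ are drawn iid from a distribution on $\mathcal X\times\{0,1\}$, where $\mathcal X=[0,1]^d$. Training examples are unmodified. At test time, a user at $x$ can move to any point of $x+K$, possibly outside $\mathcal X$. The set $K$ is known, compact and convex, has nonempty interior, and satisfies $K-K\subseteq[-2,2]^d$. For a norm cost with budget $\alpha$, it is the ball of radius $\alpha$.

We identify a classifier with its acceptance set $A\subseteq\mathbb R^d$, and write $H^*$ for the class of all classifiers. The *effective classifier* accepts
$$A_\Delta=\{x:(x+K)\cap A\ne\varnothing\}=A-K.$$
The strategic error is $\operatorname{err}(A)=\Pr[y\ne\mathbb 1\{x\in A_\Delta\}]$, and $\mathrm{OPT}=\inf_{A\in H^*}\operatorname{err}(A)$.

The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $\asymp$ for equality up to such constants.

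**Costs.** Translating $K$ and all acceptance sets together changes no effective classifier. We therefore place the centroid of $K$ at the origin, which is automatic for norms. Let $\|u\|=\inf\{t>0:u\in tK\}$. This gauge may be asymmetric, but it satisfies the triangle inequality. The cost of acceptance, in units of the budget, is
$$f_A(x)=\inf_{a\in A}\|a-x\|,\qquad\text{so that}\qquad f_A(x)\le\|z-x\|+f_A(z).\tag{1}$$
We have $\{f_A<1\}\subseteq A_\Delta\subseteq\{f_A\le1\}$.

**Closeness.** Two classifiers $A,B$ are *$\gamma$-close* if $f_A$ and $f_B$, clipped to $[1/2,2]$, differ by at most $\gamma$ throughout $\mathcal X$. For $\gamma<1/2$ and $x\in\mathcal X$, this gives
$$f_B(x)<1-\gamma\ \Rightarrow\ x\in A_\Delta,\qquad f_B(x)>1+\gamma\ \Rightarrow\ x\notin A_\Delta.\tag{2}$$
Let $\mathcal A$ be the family of nonempty compact subsets of $[-6,6]^d$. Every $A$ is $0$-close to $(\overline A\cap[-5,5]^d)\cup\{(6,\dots,6)\}$, so it suffices to approximate members of $\mathcal A$.

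## 4 Geometric mechanisms

We first introduce the quantity that controls our bounds, and then relate it to individual users and classifiers. All proofs are in Appendix B.

### 4.1 Caps

For a linear functional $\ell$ with $\max_K\ell=1$, the *cap of depth* $t\in(0,1]$ is $K_\ell(t)=\{u\in K:\ell(u)\ge1-t\}$. An *apex* is a point $q\in K$ with $\ell(q)=1$. Define
$$v(t)=\min_\ell\operatorname{vol}K_\ell(t),\qquad N(t)=\frac{t}{v(t)}.$$
Informally, $N(t)$ counts the smallest caps that fit in a boundary layer of volume $t$.

**Lemma 1.** *We have $N(1)\asymp1/\operatorname{vol}K$. For all $0<\lambda,t\le1$,*
$$c\,\lambda^{-(d-1)/2}N(t)\ \le\ N(\lambda t)\ \le\ \lambda^{-(d-1)}N(t).$$

Balls attain the first exponent and polytopes attain the second.

### 4.2 Points

However irregular a classifier is, few users have nearly the same cost of acceptance.

**Lemma 2.** *For $A\in\mathcal A$ and $1/8\le r\le r'\le3$, we have $\operatorname{vol}\{r\le f_A\le r'\}\le C(r'-r)$.*

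In particular, $A_\Delta\cap\mathcal X$ is Lebesgue measurable for every $A$. On the other hand, every affordable move leaves room for detours.

**Lemma 3.** *For $u\in K$ and $0<t\le1$, the symmetric convex set*
$$M_u(t)=\{w:\|u+w\|\le1+t,\ \|u-w\|\le1+t\}$$
*has volume at least $2^{-d}v(t)$.*

### 4.3 Classifiers

Together, Lemmas 2 and 3 force the routes of different users to meet. Call $(r,s,\tau)$ *admissible* if $r\ge1/4$, $r+3s\le1/2$, and $0<4\tau\le s$. For these parameters, a *sketch* of $A$ is a finite set $S$ of waypoints such that:

1. $f_A\le r+s+\tau/12$ on $S$.
2. Every $x\in\mathbb R^d$ with $r+3s-\tau\le f_A(x)\le r+3s$ has some $z\in S$ with $\|z-x\|\le2s+\tau/6$.

**Proposition 1.** *Let $A\in\mathcal A$ and let $(r,s,\tau)$ be admissible. There are $m\le Cs^{-d}N(\tau)$ convex sets*
$$Q_1,\dots,Q_m\subseteq\{|f_A-r-s|\le2\tau\},$$
*each of volume at least $cs^dv(\tau)$, such that every choice of one point from each $Q_i$ is a sketch of $A$.*

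One consequence is that any classifier can be replaced by a short list of accepted points.

**Proposition 2.** *For $\gamma\le c$, every classifier is $\gamma$-close to one that accepts at most $CN(\gamma)$ points.*

## 5 Class-level analysis

Counting these lists on a grid would lose a logarithmic factor. We avoid this by using the freedom to choose each waypoint anywhere in its region $Q_i$.

### 5.1 Class complexity

A *$\gamma$-cover* is a family of classifiers such that every classifier is $\gamma$-close to a member. Let $\mathcal E(\gamma)$ be the logarithm of its minimum size. Let $\mathrm{SVC}_\gamma(H)$ be the largest number of points in $\mathcal X$ on which every labeling is realized by some $A\in H$ with $f_A<1-\gamma$ on positives and $f_A>1+\gamma$ on negatives. This is the strategic VC dimension with a margin in the budget.

**Theorem 1.** *For every $K$ and $0<\gamma\le c$,*
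$$\mathcal E(\gamma)\ \asymp\ \mathrm{SVC}_\gamma(H^*)\ \asymp\ \frac{\gamma}{v(\gamma)}.$$

The upper bound applies to every model class. Bounding the ordinary VC dimension cannot improve it, as a variant of the disjoint-support construction in [10] shows.

**Observation 1.** *There is a class $H$ of VC dimension one with $\mathrm{SVC}_\gamma(H)=\mathrm{SVC}_\gamma(H^*)$ for all $\gamma<1/2$. It also satisfies $\inf_{A\in H}\operatorname{err}(A)=\mathrm{OPT}$ whenever the features have a bounded density.*

### 5.2 Learning and generalization

**Bounded densities.** Consider all distributions whose feature density is at most $\Lambda\ge1$, with arbitrary labels. Let $n_{\rm ag}$ be the least sample size for which some learner guarantees $\mathbb E\operatorname{err}(\hat A)\le\mathrm{OPT}+\varepsilon$ on all of them. Define $n_{\rm re}$ in the same way for those that are *realizable*, meaning that some classifier has zero strategic error.

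**Theorem 2.** *Let $0<\varepsilon\le c$ and $\Lambda\ge1$. For every $K$,*
$$n_{\rm re}\asymp\frac1{\Lambda\,v(\varepsilon/\Lambda)},\qquad\text{and}\qquad n_{\rm ag}\asymp n_{\rm re}\quad\text{if }d\ge4.$$
*More generally, set $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\psi_j=2^{-j}N(2^{-j}/\Lambda)$. For all $d\ge2$,*
$$\frac c{\varepsilon^2}\max_{0\le j\le J}\psi_j\ \le\ n_{\rm ag}\ \le\ \frac C{\varepsilon^2}\Big(\sum_{j=0}^J\sqrt{\psi_j}\Big)^2.\tag{3}$$
*Every minimizer of the empirical strategic error over $H^*$ attains the upper bounds. At the sample size on the right of (3), the expected supremum over $H^*$ of the gap between empirical and true error is at most $\varepsilon$.*

The last statement covers neural networks of any size, with no restriction on their weights. It confirms, for bounded densities, the suggestion in [21] that strategic behavior can prevent overfitting. For $d=2,3$, the two sides of (3) differ by at most $O(\log^2(1/\varepsilon))$, and they often match.

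**Corollary 1.** *Let $K$ be the $\ell_p$ ball of radius $\alpha\le1$. Put $\kappa=(d-1)/\min(p,2)$ for $1\le p<\infty$, and $\kappa=d-1$ for $p=\infty$. With constants depending on $d$ and $p$,*
$$N(t)\asymp\alpha^{-d}t^{-\kappa},\qquad n_{\rm re}\asymp\alpha^{-d}\Lambda^\kappa\varepsilon^{-1-\kappa}.$$
*If $\kappa\ne1$, then $n_{\rm ag}\asymp\alpha^{-d}\Lambda^\kappa\varepsilon^{-\max(2,\,1+\kappa)}$.*

For Euclidean costs in the plane, the unrestricted class is thus learned at the same $n^{-1/2}$ rate as linear classifiers.

**Arbitrary distributions.** A margin can replace the density assumption. Define
$$\operatorname{err}_\gamma(A)=\Pr[y=1,\ f_A(x)\ge1-\gamma]+\Pr[y=0,\ f_A(x)\le1+\gamma].$$

**Theorem 3.** *For $\gamma,\varepsilon\le c$, the optimal sample size for guaranteeing*
$$\mathbb E\operatorname{err}(\hat A)\le\inf_{A\in H^*}\operatorname{err}_\gamma(A)+\varepsilon$$
*on all distributions is $\asymp N(\gamma)/\varepsilon^2$. On distributions for which some $A$ has $\operatorname{err}_\gamma(A)=0$, it is $\asymp N(\gamma)/\varepsilon$.*

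## 6 Computation

In the realizable case there is a simple optimal rule, an instance of the classical closure algorithm. It accepts everything that no negative training example can reach:
$$\hat A=\mathbb R^d\setminus\bigcup_{i:\,y_i=0}(x_i+K).$$
Every classifier consistent with the sample is contained in $\hat A$. Hence all positive examples reach $\hat A$, while no negative example does. Theorem 2 then gives the following.

**Corollary 2.** *This rule attains the optimal realizable sample complexity, up to a constant factor, for every $K$. Training consists of storing the negative examples. Classifying a submitted feature vector takes one cost evaluation per stored example.*

For $d\ge4$, arbitrary labels cost only a constant factor in data. They do, however, make the computation hard.

**Theorem 4.** *Fix $d\ge3$, Euclidean costs with $\alpha=1/8$, and uniform features. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm with sample access estimates $\mathrm{OPT}$ to within $\varepsilon$, with probability $2/3$, in time $\operatorname{poly}(1/\varepsilon)$.*

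*Under the same assumption, no polynomial-time agnostic learner outputs classifiers whose effective predictions can be evaluated in polynomial time. Nor can the maximum strategic accuracy of a given dataset in $\mathcal X$ be computed in polynomial time.*

The last problem is the one for which [21] report finding no efficient algorithm. Their experiments are planar, a case that our reduction does not cover.

## 7 Discussion

The loss of universality under strategic behavior has a precise statistical benefit, determined by the smallest caps of the cost ball. Larger budgets reduce the amount of data needed, while corners of the ball increase it. The benefit concerns estimation only, since the optimal error itself may grow with the budget.

Our constants depend on $d$, and the lower bounds show that the exponent of $1/\varepsilon$ must grow with $d$. Restricted model classes therefore remain important in high dimension. We leave open the logarithmic gap in (3) for $d=2,3$, the complexity of the planar problem, and costs that vary with the user's location.

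## A Background

**Convex bodies.** A convex body $G$ with centroid $0$ satisfies $-G\subseteq dG$. Hence $\operatorname{vol}(G-G)\le(d+1)^d\operatorname{vol}G$ for every convex body. By John's theorem, $G$ lies between concentric balls of radii $1$ and $d$ for a suitable inner product. Convolutions of log-concave densities are log-concave. For $1<p<\infty$ and $\|q\|_p=1$, uniform smoothness [17, §1.e] gives
$$\|q+w\|_p+\|q-w\|_p\le2+C_p\|w\|_p^{\min(p,2)}.\tag{4}$$

**Finite classes.** Write $P$ and $P_n$ for true and empirical averages. If a finite class $\mathcal G$ consists of functions with $|g|\le1$ and $Pg^2\le\sigma$, then [23, Lemma 19.33]
$$\mathbb E\max_{g\in\mathcal G}|P_ng-Pg|\le C\sqrt{\frac{\sigma\log(2|\mathcal G|)}n}+C\,\frac{\log(2|\mathcal G|)}n.\tag{5}$$
Empirical risk minimization over $k\ge2$ classifiers reaches expected excess error $\varepsilon$ with $O(\varepsilon^{-2}\log k)$ samples, or $O(\varepsilon^{-1}\log k)$ in the realizable case. For small $\varepsilon$, learning all labelings of $m\ge2$ points requires $\Omega(m/\varepsilon^2)$ and $\Omega(m/\varepsilon)$ samples, respectively [8].

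**Graphs.** Vertex cover is NP-hard on planar graphs of maximum degree three [11]. Such graphs can be drawn in polynomial time on a polynomial-size grid, with edges as internally disjoint grid paths [22, 5]. Subdividing an edge with $2k$ new vertices increases the minimum cover size by exactly $k$.

## B Proofs

### B.1 Proof of Lemma 1

Shrinking $K_\ell(t)$ by a factor $\lambda$ about an apex maps it into $K_\ell(\lambda t)$. Thus $v(\lambda t)\ge\lambda^dv(t)$. Since $\ell\ge-d$ on $K$, shrinking $K$ by a factor $1/(d+1)$ about an apex maps it into $K_\ell(1)$. Thus $v(1)\asymp\operatorname{vol}K$.

It remains to prove $v(\lambda t)\le C\lambda^{(d+1)/2}v(t)$. By monotonicity of $v$, assume $\lambda\le1/4$. Let $G=K_\ell(t)$ have volume $v(t)$ and apex $q$. Choose an inner product, with norm $|\cdot|$, for which $B(o,1)\subseteq G\subseteq B(o,d)$. Put $\beta=t/(100d^2)$, let $p$ maximize $\ell(u)+\beta|u-o|^2$ over $G$, and define the affine function
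$$g(u)=\ell(u)+2\beta\langle p-o,u-o\rangle.$$
Expanding the square, for $u\in G$ we have
$$g(p)-g(u)\ge\beta|u-p|^2,\qquad |g(u)-\ell(u)|\le t/50.\tag{6}$$

Let $R=K\cap\{g\ge g(p)-2\lambda t\}$. By (6), $g(p)\ge1-t/50$, whereas $g\le1-t+t/50$ on the base $K\cap\{\ell=1-t\}$. The convex set $R$ contains $p$ and misses this base, so $R\subseteq G$. It follows that $p$ maximizes $g$ on $K$ and that $R\subseteq B(p,C\sqrt\lambda)$.

Also, $g(q)-g((1-t)q)\in[0.96t,1.04t]$, so $|\nabla g|\ge t/(4d)$. Hence $R$ lies in a slab of width $8d\lambda$. Since $G$ contains a unit ball, $\operatorname{vol}R\le C\lambda^{(d+1)/2}\operatorname{vol}G$.

Finally, $g(q)-g(0)\in[0.96,1.04]$ and $0\le g(p)-g(q)\le t/25$. Thus $h=g(p)-g(0)$ lies in $(0,2]$. The cap of depth $\lambda t$ for the functional $(g-g(0))/h$ is therefore contained in $R$. ∎

Below we repeatedly use two consequences. Changing the argument of $N$ by a constant factor changes its value by at most a constant factor. Moreover, $N(t)\ge ct^{-1/2}/\operatorname{vol}K\ge ct^{-1/2}$.

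### B.2 Proof of Lemma 2

We prove Kneser's inequality [16] for a gauge. Let $V(r)=\operatorname{vol}\{f_A<r\}$, and first suppose that $A$ is finite and ordered. Assign each $x$ to the first $a\in A$ minimizing $\|a-x\|$. For $z=a+\lambda(x-a)$ with $0<\lambda\le1$, and any $b\in A$,
$$\|b-z\|\ge\|b-x\|-(1-\lambda)f_A(x)\ge\lambda f_A(x)=\|a-z\|.$$
Equality requires $b$ to be a minimizer for $x$, so $z$ is also assigned to $a$. Shrinking each cell about its own point therefore keeps the cells disjoint, which gives $V(\lambda r)\ge\lambda^dV(r)$. Increasing finite subsets with dense union extend this to all $A\in\mathcal A$.

Since $V(4)\le C$, for $r'<r''\le4$ we get
$$V(r'')-V(r)\le V(r'')\big(1-(r/r'')^d\big)\le C(r''-r).$$
Let $r''$ decrease to $r'$. ∎

### B.3 Proof of Lemma 3

The set $M_u(t)$ is a Macbeath region, and comparisons of such regions with caps are classical [2]. We give a short proof adapted from the entropy argument in [14] for the Milman–Pajor inequality [19].

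The body $L=(1+t)K-u$ contains $0$ in its interior, and $M_u(t)=L\cap-L$. Choose $\theta$ minimizing $Z=\int_Le^{\langle\theta,x\rangle}dx$. A minimizer exists because this integral tends to infinity with $\theta$. The density $p(x)=e^{\langle\theta,x\rangle}\mathbb 1_L(x)/Z$ then has mean zero.

Let $X$ be the average of two independent draws from $p$. Its density $g$ is log-concave, is supported in $L$, and satisfies $g(0)=2^d\operatorname{vol}(L\cap-L)/Z^2$. Jensen's inequality and nonnegativity of relative entropy give
$$\log g(0)\ge\mathbb E\log g(X)\ge\mathbb E\log p(X)=-\log Z.$$
Thus $\operatorname{vol}M_u(t)\ge2^{-d}Z$.

Let $\ell$ be the positive multiple of $\langle\theta,\cdot\rangle$ with $\max_K\ell=1$, or any normalized functional if $\theta=0$. Let $q$ be an apex. Then $K_\ell(t)+tq-u\subseteq L\cap\{\ell\ge0\}$, so $Z\ge v(t)$. ∎

### B.4 Proof of Proposition 1

Put $t=\tau/12$. For each $x$ with $r+3s-\tau\le f_A(x)\le r+3s$, choose $a\in A$ attaining $f_A(x)$. Set $u=(a-x)/(r+3s)\in K$ and
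$$P_x=x+su+\tfrac s2M_u(t),\qquad Q_x=x+2su+\tfrac s2M_u(t).$$
By Lemmas 1 and 3, both sets have volume at least $cs^dv(\tau)$.

Take $p=x+su+sw/2\in P_x$ and $z=x+2su+sw'/2\in Q_x$. Then
$$p-x=s\big(u+\tfrac w2\big),\qquad z-p=s\big(u+\tfrac{w'-w}2\big),\qquad a-z=ru+s\big(u-\tfrac{w'}2\big).$$
Because $M_u(t)$ is symmetric and convex,
$$\|p-x\|\le s+t,\qquad\|z-p\|\le s+t,\qquad\|a-z\|\le r+s+t.\tag{7}$$
Together with (1), this gives
$$P_x\subseteq\{|f_A-r-2s|\le2\tau\},\qquad Q_x\subseteq\{|f_A-r-s|\le2\tau\}.$$

By Lemma 2, a pairwise disjoint family of the sets $P_x$ has at most $Cs^{-d}N(\tau)$ members. Choose a maximal such family $P_{x_1},\dots,P_{x_m}$ and put $Q_i=Q_{x_i}$.

Pick arbitrary points $z_i\in Q_i$. The first sketch condition follows from (7). For the second, maximality shows that any $P_x$ meets some $P_{x_i}$ at a point $p$. Applying (7) to $x$ and to $x_i$ yields
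$$\|z_i-x\|\le\|z_i-p\|+\|p-x\|\le2s+2t.\qquad∎$$

### B.5 Proof of Theorem 1: upper bound

For $A,B\in\mathcal A$ define the pseudometric
$$\rho_r(A,B)=\sup_{x\in\mathbb R^d}\big|\max(f_A(x),r)-\max(f_B(x),r)\big|.$$
It is nonincreasing in $r$, and $\rho_{1/2}(A,B)\le\gamma$ implies that $A,B$ are $\gamma$-close. A point $x$ with $f_A(x)>r$ can reach $\{f_A\le r\}$ at cost $f_A(x)-r$ by moving toward a nearest point of $A$. Hence, by (1),
$$f_B\le r+\delta\text{ on }\{f_A\le r\}\ \text{ and }\ f_A\le r+\delta\text{ on }\{f_B\le r\}\quad\Longrightarrow\quad\rho_r(A,B)\le\delta.\tag{8}$$

The main step halves the uncertainty about a classifier, at the price of raising the level $r$.

**Lemma 4.** *Let $(r,s,\tau)$ be admissible, and let $\mathcal F\subseteq\mathcal A$ have $\rho_r$-diameter at most $\tau$. Then $\mathcal F$ splits into at most $\exp(Cs^{-d}N(\tau))$ parts of $\rho_{r+3s}$-diameter at most $\tau/2$.*

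*Proof.* Suppose first that $A,B\in\mathcal F$ share a sketch, and let $f_A(x)\le r+3s$. If $f_A(x)<r+3s-\tau$, the diameter assumption gives $f_B(x)\le r+3s$. Otherwise, the second sketch condition for $A$ and the first for $B$ give $f_B(x)\le r+3s+\tau/4$. By symmetry and (8),
$$\rho_{r+3s}(A,B)\le\tau/4.\tag{9}$$

Fix $A_0\in\mathcal F$ and let $W=\{|f_{A_0}-r-s|\le3\tau\}$. Its volume is positive by continuity and at most $C\tau$ by Lemma 2. For every $A\in\mathcal F$, the regions $Q_i$ of Proposition 1 lie in $W$, by the diameter assumption and $s\ge4\tau$. Choose $M=Cs^{-d}N(\tau)\ge1$ so that each $A\in\mathcal F$ has at most $M$ regions, each occupying at least a $1/M$ fraction of $W$.

Draw one sequence $Z_1,Z_2,\dots$ of independent uniform points of $W$. For a given $A$, let $T_i$ be the first index with $Z_{T_i}\in Q_i$. Then $\mathbb E\sum_iT_i\le M^2$. With probability at least $1/2$, therefore, $A$ has a sketch $\{Z_k:k\in I\}$ with $\sum_{k\in I}k\le2M^2$. The number of sets $I$ of positive integers with this property is at most
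$$e^{2M}\prod_{k\ge1}\big(1+e^{-k/M}\big)\le e^{3M}.$$

Now let $\mathcal B\subseteq\mathcal F$ be finite, with all pairwise $\rho_{r+3s}$-distances greater than $\tau/4$. For some outcome of the sequence, at least half of its members have such a sketch. By (9), their index sets are distinct. Thus $|\mathcal B|\le2e^{3M}$. Take a maximal $\mathcal B$ and assign each member of $\mathcal F$ to a member of $\mathcal B$ within distance $\tau/4$. ∎

To prove the upper bound, assume $\gamma\le1/200$. Put $\tau_j=2^j\gamma$, and let $k$ be the largest index with $\tau_k\le1/200$.

Since $K\cap-K\supseteq K/d$, volume packing partitions $[-6,6]^d$ into at most $C/\operatorname{vol}K$ cells of $\|\cdot\|$-diameter at most $1/400$. Group the members of $\mathcal A$ by the cells they meet. This gives at most $\exp(C/\operatorname{vol}K)$ parts, each of $\rho_{1/4}$-diameter at most $\tau_k$.

Starting from $r=1/4$, apply Lemma 4 to every part for $j=k,k-1,\dots,1$, with
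$$\tau=\tau_j,\qquad s=s_j=4\tau_j+\frac1{48j^2}.$$
After each step replace $r$ by $r+3s_j$. All steps are admissible because $3\sum_js_j\le24/200+1/8<1/4$. The final parts have $\rho_{1/2}$-diameter at most $\gamma$. Choosing one member of each gives a cover contained in $\mathcal A$. By Lemma 1,
$$\mathcal E(\gamma)\le\frac C{\operatorname{vol}K}+C\sum_{j=1}^kj^{2d}N(2^j\gamma)\le CN(\gamma)\Big(1+\sum_{j\ge1}j^{2d}2^{-j(d-1)/2}\Big)\le CN(\gamma).$$
By monotonicity of $\mathcal E$ and Lemma 1, this bound extends to all $\gamma\le1$. ∎

### B.6 Proof of Proposition 2

Let $A\in\mathcal A$, and keep $\tau_j$, $k$ and the cells from B.5. Put $b_j=1/2+\gamma-\tau_j$, so that $b_0=1/2$ and $b_{j+1}=b_j-\tau_j$.

For $0\le j\le k$, take a sketch from Proposition 1 with $s=1/24$, $r=b_j-3s$ and $\tau=\tau_j$. Replace each waypoint by a nearest point of $A$. Let $F\subseteq A$ consist of all these points, together with one point of $A$ from each cell that $A$ meets. Lemma 1 gives $|F|\le CN(\gamma)$.

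If $b_{j+1}\le f_A(x)\le b_j$, then $f_F(x)\le b_j+\tau_j/4\le1/2+\gamma$. If $f_A(x)<b_{k+1}$, then $f_F(x)\le f_A(x)+1/400\le1/2+\gamma$. Since $f_A\le f_F$, (8) gives $\rho_{1/2}(A,F)\le\gamma$. ∎

### B.7 Proof of Theorem 1: lower bound

We arrange many copies of the smallest cap along parallel hyperplanes.

**Lemma 5.** *Let $t\le c$, and let $G=K_\ell(t)$ have volume $v(t)$ and apex $q$. There are $b\in\mathbb R$ and points $a_1,\dots,a_m$, with $cN(t)\le m\le N(t)$, such that*
$$a_i-q\in[\tfrac14,\tfrac34]^d,\qquad\ell(a_i)\in b+4d\,\mathbb Z,\qquad a_i-a_j\notin2(G-G)\quad(i\ne j).$$

*Proof.* Let $\Pi_b$ be the set of points satisfying the first two conditions. By Fubini's theorem, the average of $\operatorname{vol}(\Pi_b+[0,t]q)$ over $b\in[0,4d)$ is $2^{-d}t/(4d)$. Fix $b$ attaining at least this value, and take a maximal subset of $\Pi_b$ satisfying the third condition.

Since $[0,t]q\subseteq G-G$, the sets $a_i+3(G-G)$ cover $\Pi_b+[0,t]q$. Each has volume at most $Cv(t)$, so there are at least $cN(t)$ points. As $N(t)\ge1$ for small $t$, we may discard points to ensure $m\le N(t)$. ∎

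Apply the lemma with $t=4\gamma$ and put $x_i=a_i-(1-2\gamma)q$. These points lie in $\mathcal X$ for $\gamma\le1/16$, and $\|a_i-x_i\|=1-2\gamma$.

Suppose that $\|a_j-x_i\|\le1+2\gamma$. Then $\ell(a_j-x_i)$ lies both in $[-2d,2]$ and in $1-2\gamma+4d\,\mathbb Z$, so it equals $1-2\gamma$. Since $(1-2\gamma)/(1+2\gamma)\ge1-t$, both $a_j-x_i$ and $a_i-x_i$ belong to $(1+2\gamma)G$. Their difference lies in $2(G-G)$, which forces $i=j$.

The subsets of $\{a_1,\dots,a_m\}$ therefore shatter the $x_i$ with margin greater than $\gamma$, and $\mathrm{SVC}_\gamma(H^*)\ge cN(\gamma)$. Finally, two classifiers realizing different labelings of a set with this margin cannot be $\gamma$-close to the same classifier. Hence $\mathrm{SVC}_\gamma(H^*)\log2\le\mathcal E(\gamma)$. Together with B.5, this proves Theorem 1. ∎

### B.8 Proof of Observation 1

Take a sequence of finite sets in $\mathcal A$ every tail of which is dense in the Hausdorff metric. Perturb the $j$th set by at most $1/j$ so that it avoids all earlier sets. The resulting class $H$ consists of disjoint sets, so its VC dimension is one. Every $f_A$ with $A\in\mathcal A$ is a uniform limit of functions $f_B$ with $B\in H$. The first claim follows because margin shattering uses strict inequalities. The second follows from (2) and Lemma 2. ∎

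### B.9 Proof of Theorem 2

Expectations of suprema may be read as outer expectations, since we bound them by maxima over finite families.

**Realizable upper bound.** Take a $\gamma$-cover $\mathcal C\subseteq\mathcal A$ with $\log|\mathcal C|\le CN(\gamma)$. For $B\in\mathcal C$, let
$$F_B=\{y=1,\ f_B(x)>1+\gamma\}\cup\{y=0,\ f_B(x)<1-\gamma\}.$$
If $A$ is $\gamma$-close to $B$, then (2) shows that $A$ errs throughout $F_B$. Lemma 2 also gives $\operatorname{err}(A)\le\Pr(F_B)+C\Lambda\gamma$.

The probability that some $F_B$ of mass greater than $z$ contains no sample is at most $|\mathcal C|e^{-nz}$. Integrating over $z$, every consistent learner has expected error at most $CN(\gamma)/n+C\Lambda\gamma$. Taking $\gamma=c\varepsilon/\Lambda$ gives
$$n_{\rm re}\le \frac{CN(\varepsilon/\Lambda)}{\varepsilon}=\frac C{\Lambda v(\varepsilon/\Lambda)}.$$

**Agnostic upper bound.** For $j\ge0$, let $\gamma_j=2^{-j}/(8\Lambda)$. Take $\gamma_j$-covers $\mathcal C_j\subseteq\mathcal A$ with $\log(2|\mathcal C_j|)\le C2^j\psi_j$. For each classifier $A$, choose a $\gamma_j$-close $A_j\in\mathcal C_j$. Writing $L_A$ for its strategic zero-one loss,
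$$L_A=L_{A_0}+\sum_{j=1}^k(L_{A_j}-L_{A_{j-1}})+(L_A-L_{A_k}).$$
The classifiers $A_j$ and $A_{j-1}$ are $3\gamma_j$-close. By (2) and Lemma 2, the $j$th difference has second moment at most $C2^{-j}$. It ranges over at most $|\mathcal C_j||\mathcal C_{j-1}|$ functions, and $\psi_{j-1}\asymp\psi_j$.

The last term is bounded in absolute value by $g=\mathbb 1\{|f_{A_k}-1|\le\gamma_k\}$, so its deviation is at most $2Pg+|P_ng-Pg|$. Here $Pg\le C2^{-k}$, and there are at most $|\mathcal C_k|$ choices of $g$. Applying (5) to each family gives
$$\mathbb E\sup_A|P_nL_A-PL_A|\le C\Big(2^{-k}+\sum_{j=0}^k\sqrt{\frac{\psi_j}n}+\frac{2^k\psi_k}n\Big).\tag{10}$$
We used $\sum_{j\le k}2^j\psi_j\le C2^k\psi_k$, which follows from Lemma 1.

Take $k=J+k_0$ for a sufficiently large constant $k_0$. At the sample size on the right of (3), with a sufficiently large constant, (10) is at most $\varepsilon/2$. This proves uniform convergence and the guarantee for every empirical risk minimizer.

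**Lower bounds.** Let $\sigma\le c$, and apply Lemma 5 with $t=\sigma/\Lambda$. Define
$$A_0=\{a:\ell(a)\in b+t+4d\,\mathbb Z\},\qquad E_i=\big(\mathcal X\cap(a_i-K)\big)\setminus(A_0-K).$$
For $u\in K$, the point $a_i-u$ lies in $A_0-K$ exactly when $\ell(u)\le1-t$. Thus $E_i$ is $\mathcal X\cap(a_i-G)$ with the base of the cap removed. By Lemma 5, these sets are disjoint. Each contains the copy of $a_i-G$ shrunk by a factor $1/8$ about $a_i-q$. Therefore
$$8^{-d}v(t)\le\operatorname{vol}E_i\le v(t),\qquad ct\le\sum_i\operatorname{vol}E_i\le t.$$

Give the features density $\Lambda$ on $\bigcup_iE_i$ and spread the remaining mass uniformly, at density at most one. Outside $\bigcup_i E_i$, label points according to $A_0-K$. On $E_i$, let $\Pr[y=1\mid x]=(1+\beta\xi_i)/2$, where $0<\beta\le1$ and $\xi\in\{\pm1\}^m$. The classifier $A_0\cup\{a_i:\xi_i=1\}$ implements the Bayes rule. A prediction on $E_i$ that disagrees with $\xi_i$ incurs conditional excess error $\beta$.

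We now use Assouad's argument. Flipping $\xi_i$ gives two distributions with Hellinger affinity at least $1-\Lambda v(t)\beta^2$. If
$$n\le\frac1{2\Lambda v(t)\beta^2},\tag{11}$$
their $n$-fold products have affinity at least $1/2$, and hence total variation distance at most $7/8$. For uniform $\xi$, every estimate of $\xi_i$ then errs with probability at least $1/16$. Apply this to the learner's effective prediction at each $x\in E_i$ and integrate. Its expected excess error, averaged over $\xi$, is at least $c_1\beta\sigma$ for a constant $c_1>0$.

For $2\varepsilon/c_1\le\sigma\le c$, choose $\beta=2\varepsilon/(c_1\sigma)$. A successful learner must violate (11), so it needs
$$n\ge c\,\sigma N(\sigma/\Lambda)/\varepsilon^2.$$
Every $2^{-j}$ with $0\le j\le J$ is within a constant factor of such a $\sigma$. This proves the lower bound in (3). At $\sigma=2\varepsilon/c_1$ we have $\beta=1$, so the distributions are realizable and $n_{\rm re}\ge cN(\varepsilon/\Lambda)/\varepsilon$.

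**Dimension at least four.** Lemma 1 gives $\psi_j\le C2^{-(J-j)(d-3)/2}\psi_J$. For $d\ge4$, the upper bound in (3) is therefore at most $C\psi_J/\varepsilon^2\asymp n_{\rm re}$. ∎

### B.10 Proof of Corollary 1

By scaling, it suffices to show $v(t)\asymp t^{1+\kappa}$ for $\alpha=1$ and $t\le1/2$.

For $1\le p\le2$, the cap $\{u_1\ge1-t\}$ satisfies $|u_i|\le(pt)^{1/p}$ for $i>1$, which gives the upper bound. For $2\le p<\infty$, it follows from Lemma 1. For $p=\infty$, the cap defined by the average of the coordinates lies in a cube of side $dt$.

For $p\in\{1,\infty\}$, the lower bound follows from Lemma 1. Otherwise, take any $\ell$ with apex $q$, and any $w\in\ker\ell$ with $\|w\|_p\le ct^{1/\min(p,2)}$. Since $\|q-w\|_p\ge\ell(q-w)=1$, inequality (4) gives $\|q+w\|_p\le1+t/2$. The cap thus contains $\lambda(q+w)$ for all such $w$ and all $\lambda\in[1-t,1-t/2]$. The hyperplane $\{\ell=1\}$ has Euclidean distance at least $d^{-1/2}$ from the origin, so these points have volume at least $ct^{1+\kappa}$.

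Hence $\psi_j\asymp\alpha^{-d}\Lambda^\kappa2^{j(\kappa-1)}$. For $\kappa\ne1$, the sum in (3) is geometric and comparable to its largest term. ∎

### B.11 Proof of Theorem 3

If $B$ is $\gamma$-close to $A$, then (2) gives $\operatorname{err}(B)\le\operatorname{err}_\gamma(A)$. Empirical risk minimization over the cover from Theorem 1 therefore gives both upper bounds. For the lower bounds, restrict to distributions on the $m\ge cN(\gamma)$ shattered points of B.7. Every labeling of these points is realized with margin, so the learner must compete with all of them. The lower bounds in Appendix A apply. ∎

### B.12 Proof of Theorem 4

Rescale so that the domain is $[-4,4]^d$ and $K$ is the Euclidean unit ball. Let $\omega=\operatorname{vol}K$. We reduce from vertex cover, using grid subdivisions as in [5].

**The graph.** Draw a planar graph of maximum degree three on a grid in the first two coordinates, within distance $1/10$ of the origin. The grid spacing $\delta\le1/10$ is inverse polynomial. Subdivide each edge at all its interior grid points. If their number is odd, also subdivide one of its segments at the midpoint. It is NP-hard to compute the minimum vertex cover size $k$ of the resulting graph. Let $Z$ be its vertex set.

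An *item* $e$ is a vertex or an edge, viewed as a subset of $Z$. Let $o_e$ be its midpoint. Set $r_e=0.25\delta$ for a vertex, $r_e=0.4\delta$ for an edge of length $\delta/2$, and $r_e=0.6\delta$ for an edge of length $\delta$. The points of $e$ lie within $r_e-\delta/10$ of $o_e$. All other points of $Z$ lie at distance at least $r_e+\delta/10$.

Let $\nu$ be the last coordinate vector, which is orthogonal to the drawing since $d\ge3$. Put
$$x_e=o_e+\sqrt{1-r_e^2}\,\nu,\qquad\eta=\delta^2/1000,\qquad T_e=B(x_e,\eta).$$
The balls $T_e$ are disjoint. For $z\in Z$, we have $\|x_e-z\|^2-1=\|o_e-z\|^2-r_e^2$, so $\|x_e-z\|$ differs from $1$ by at least $\delta^2/120>2\eta$. Consequently:

(∗) A unit ball centered within $\eta$ of $z\in Z$ contains $T_e$ if $z\in e$, and misses $T_e$ otherwise.

**The labels.** Let $U=Z+K$ and $\beta=(\eta/6)^d/(2|Z|)$. Set $\Pr[y=1\mid x]$ to $0$ outside $U$, to $(1-\beta)/2$ on vertex balls, to $(1+\beta)/2$ on edge balls, and to $1/2$ on the rest of $U$. If $b$ denotes the ordinary Bayes error, then
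$$8^d(\operatorname{err}(A)-b)=\operatorname{vol}\big((A_\Delta\cap[-4,4]^d)\setminus U\big)+\beta\sum_{e\text{ vertex}}\operatorname{vol}(T_e\cap A_\Delta)+\beta\sum_{e\text{ edge}}\operatorname{vol}(T_e\setminus A_\Delta).\tag{12}$$
Put $w=\beta\omega\eta^d$. We claim that the minimum of (12) is $wk$. By (∗), a minimum vertex cover attains this value.

Conversely, fix $A$ and consider the points $a\in A$ whose unit balls meet some $T_e$. These unit balls lie inside the domain. Suppose that one such $a$ is farther than $\eta$ from $Z$. Let $p=a\pm\nu$, choosing the sign of the last coordinate $a_d$ (either sign if $a_d=0$). For all $z\in Z$,
$$\|p-z\|^2=\|a-z\|^2+2|a_d|+1>1+\eta^2.$$
Thus $p$ is farther than $\eta^2/3$ from $U$, and $(a+K)\setminus U$ contains a ball of radius $\eta^2/6$. In this case (12) is at least $\omega(\eta^2/6)^d=2w|Z|>wk$.

Otherwise, every such $a$ is within $\eta$ of a vertex. Let $S$ be the set of these vertices. By (∗), (12) is at least $w(|S|+u)$, where $u$ counts the edges not covered by $S$. Adding one endpoint of each such edge produces a cover, so $|S|+u\ge k$. This proves
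$$\mathrm{OPT}=b+8^{-d}wk.$$

**Conclusion.** For fixed $d$, the number $w$ is inverse polynomial. We can sample the distribution to any polynomial number of bits, and estimate $b$ by sampling, in randomized polynomial time. An estimate of $\mathrm{OPT}$ to within $8^{-d}w/10$ therefore determines $k$.

An efficient learner with efficiently evaluable effective predictions would provide such an estimate, by Markov's inequality and an independent test sample. By (10), so would the minimum training error on a sample of polynomial size. That sample may be rounded to polynomially many bits. Rounding that changes every $f_A$ by at most the finest scale in (10) affects losses only in a shell of twice that width, which is bounded exactly as the last term of the chain was. Each of the three algorithms in the theorem would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
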